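# The Ratio between Tours and 2-Edge-Connected Networks in a Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a connected graph G, let ρ(G) be the largest ratio, over nonnegative edge lengths, between a shortest tour and a shortest 2-edge-connected spanning multigraph. The 3-path inequalities of Cornuéjols, Fonlupt and Naddef give an explicit lower bound τ(G). We prove that ρ(G) = τ(G) in two cases: when G contains three sufficiently long internally disjoint paths with the same ends, and when G contains no subdivision of K₄ whose six paths all have at least three edges. In the remaining case we prove the formula up to lengthening each of the three paths by three edges. As consequences, we characterize the graphs for which the two problems have the same polyhedron, and we find the exact integrality gap of the cut relaxation of the graphical traveling salesman problem whenever this relaxation has integral extreme points.

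## 1. Introduction

Let G = (N,E) be a connected graph, possibly with parallel edges. A *tour* is a nonnegative integer vector on E whose sum over every cut is positive and even. If these sums are only required to be at least 2, the vector describes a 2-edge-connected spanning multigraph. Cornuéjols, Fonlupt and Naddef [4] studied the convex hulls of these two sets of vectors, denoted by GTSP(G) and P₃(G). They also studied the polyhedron P₄(G) defined by the nonnegativity and cut constraints. Each of the three polyhedra is closed under increasing coordinates, and GTSP(G) ⊆ P₃(G) ⊆ P₄(G).

The graphs with P₃(G) = P₄(G) were characterized by Vandenbussche and Nemhauser [16] and by Ding and Zang [5]; see also [3]. Those with GTSP(G) = P₄(G) were characterized by Fonlupt and Naddef [7]. Our subject is the distance between GTSP(G) and P₃(G), measured by

ρ(G) = min {α ≥ 1 : αP₃(G) ⊆ GTSP(G)}.

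This is the largest ratio between the optimal values of the two problems, over all nonnegative length functions. Frederickson and JáJá [8] proved ρ(G) ≤ 3/2. Monma, Munson and Pulleyblank [12] proved ρ(G) ≤ 4/3, the best constant that does not depend on G. Goemans [9] computed the strength of path inequalities relative to the cut relaxation. Benoit and Boyd [1] conjectured that, on complete graphs, the worst integrality gap of that relaxation comes from configurations with three paths. Sharper bounds for unit lengths appear in [11, 14].

A *theta* is a subgraph formed by three internally disjoint paths, its *branches*, joining two distinct nodes. The *size* of a path is its number of edges. A theta, or a subdivision of K₄, is *proper* if each of its three, or six, paths has size at least 3. Put φ(m) = 2/(m−2) and define

(1.1) σ(G) = min Σᵢ φ(mᵢ),  τ(G) = 1 + 1/(3+σ(G)).

The minimum is over the proper thetas of G, and m₁, m₂, m₃ are the sizes of the branches. If there is no proper theta, then σ(G) = ∞ and τ(G) = 1. Define σ⁺(G) and τ⁺(G) in the same way, with φ(mᵢ+3) in place of φ(mᵢ).

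In Section 2 we show that ρ(G) ≥ τ(G). We also find the best upper bound on ρ(G) when every theta has a branch of size at most ℓ.

Sections 3 and 4 contain the main result. For every connected graph,

τ(G) ≤ ρ(G) ≤ τ⁺(G),

and **ρ(G) = τ(G) if σ(G) ≤ 10⁻⁴ or if G has no proper subdivision of K₄.** The first condition holds in all graphs of sufficiently large treewidth, and the second in all series-parallel graphs. In these cases no facet of GTSP(G) is stronger, relative to P₃(G), than the best 3-path inequality. We do not prove equality for the other graphs. Section 5 gives some consequences.

Three ideas come from earlier work. We correct parity with a random join and then delete some of the doubled edges, as Mömke and Svensson do [11]. We connect an even subgraph by a spanning tree of the contracted graph, as in [2, 10]. In Section 2 we balance two constructions, as Sebő and Vygen do [14].

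The *shores* of a cut δ(S) are S and N−S. A *bond* is a cut with connected shores, and a *3-cut* is a cut with three edges. In a connected shore, the ends of three edges of the cut can be joined by a *tripod*: three paths, or *legs*, possibly without edges, that meet only in a common end. Taking a tripod in each shore shows that

(1.2) any three edges of a bond lie on different branches of a theta.

A *join* is an edge set whose complement is *even*, that is, has even degree at every node. We write x(U) for the sum of the xₑ over U, and we use two polyhedral theorems.

(1.3) If q ≥ 0 and q(U) ≥ 1 for every bond U of odd cardinality, there is a random join J with Pr[e∈J] ≤ qₑ for all e [6].

(1.4) Let k ≥ 0 on a connected graph. Suppose that, for every partition of the nodes into p classes, the edges between classes have total value at least p−1. Then there is a random spanning tree K with Pr[e∈K] ≤ kₑ for all e [4, Theorem 4.1].

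## 2. Thetas and the Ratio of a Graph

**Theorem 2.1** For every connected graph, ρ(G) ≥ τ(G).

**Proof:** Let Θ be a proper theta and put s = Σφ(mᵢ). Partition N into connected sets, each containing one node of Θ. This is a 3-path configuration in the sense of [4]. Its path inequality is valid for GTSP(G) [4, Theorem 3.1]. It has coefficient 1/(mᵢ−2) on the i-th branch, coefficient 0 inside the sets, and right-hand side 4+s.

Give the value 1 to the edges of Θ and the value 2 to a spanning tree of each set. This vector belongs to P₃(G), and its left-hand side is 3+s. ■

The *excess* of an edge in a random tour is its expected multiplicity minus 1. A connected bridgeless graph is *β-covered* if it has a random tour in which every excess is at most β.

**Lemma 2.2** If β ≥ 0 and every connected bridgeless subgraph of G is β-covered, then ρ(G) ≤ 1+β.

**Proof:** A minimal integer vector x of P₃(G) equals 2 on the bridges of its support and 1 on the rest of its support. Delete these bridges, take a random tour of each remaining component, and add the doubled bridges. The expected vector is at most (1+β)x. ■

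In a bridgeless graph, two edges are *in series* if they are equal or form a cut. This is an equivalence relation. Deleting a series class leaves a graph without bridges. A class that meets a branch of a theta is contained in that branch, since two edges in series lie on the same cycles.

**Theorem 2.3** Let ℓ ≥ 2 be an integer. If every theta of G has a branch of size at most ℓ, then

ρ(G) ≤ 1 + (ℓ−2)/(3ℓ−4).

No smaller constant is valid for all such graphs.

**Proof:** Put β = (ℓ−2)/(3ℓ−4), and let H be a connected bridgeless subgraph. As long as a theta remains, delete a series class of the current graph with at most ℓ edges. Let Q₁,…,Qₛ be the deleted classes. The remaining graph Z has no bridge and no theta, so it is even.

Form R₀ by choosing one edge uniformly from each Qᵢ. This set contains no cut of H. Indeed, if Qᵢ were the last class met by such a cut, its chosen edge would be a bridge of the graph from which Qᵢ was deleted.

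By (1.3), some random join of H contains each edge with probability at most 1/3. Independently of R₀, let J be this join with probability 3β, and let J = E(H)−E(Z) otherwise. Use the edges outside J once, those of J−R₀ twice, and no others. This is a tour.

An edge of Z has excess at most β. An edge of Qᵢ has excess

Pr[e∈J](1−2/|Qᵢ|) ≤ (1−2β)(1−2/ℓ) = β.

Lemma 2.2 gives the bound. For ℓ ≥ 3, the thetas with sizes ℓ, n, n approach it as n → ∞, by Theorem 2.1. ■

**Corollary 2.4** GTSP(G) = P₃(G) if and only if G has no proper theta. Otherwise ρ(G) ≥ 10/9.

**Proof:** Use Theorem 2.3 with ℓ = 2, and Theorem 2.1. ■

Thus the theta with sizes 3, 3, 3, which is the example of Figure 1 in [4], is the only excluded minor for the equality of the two polyhedra.

## 3. The Main Theorem and a Decomposition

**Theorem 3.1** Let 0 < σ ≤ min(6, σ(G)). Suppose that one of the following holds:

(a) G has no proper subdivision of K₄;

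(b) σ ≤ 10⁻⁴;

(c) σ ≤ min(2, σ⁺(G)).

Then ρ(G) ≤ 1+β, where β = 1/(3+σ).

The hypotheses are inherited by subgraphs. By Lemma 2.2, it suffices to show that every connected bridgeless graph satisfying them is β-covered. Let H be a counterexample with the fewest edges. It has no cut node and is not a cycle.

Every series class Q of H has at least three edges. Otherwise, take random tours of the components of H−Q, and add two copies of every edge of Q but one, chosen uniformly. The edges of Q then have excess 1−2/|Q| ≤ 0.

Tours and the hypotheses of the theorem depend only on the cycle matroid. We may therefore assume that H is obtained from a 3-edge-connected graph B₀ without cut node by replacing each edge e with a path of size mₑ ≥ 3.

Let J be a random join of B₀, and let R ⊆ J be a random set such that B₀−R is connected. Use once the paths of the edges outside J, and twice the paths of the edges in J. From each path of R, delete both copies of a uniformly chosen edge. This gives a tour of H. It therefore suffices to find J and R such that, for every edge e of B₀,

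(3.1) Pr[e∈J] − (2/mₑ) Pr[e∈R] ≤ β.

By Tutte's theorem [15], B₀ is obtained by 2-sums, along a tree, from cycles, simple 3-connected graphs, and *bundles* of at least three parallel edges. No two cycle pieces are adjacent in the tree. We call the pieces other than cycles *cores*.

A cycle piece contains at most one edge of B₀, since B₀ has no cut with two edges. Insert a *dummy* edge in each cycle piece that contains none. Between any two adjacent cores, insert a triangle made of two virtual edges and a dummy edge. Let B⁺ be the resulting graph. Contracting its dummy edges gives B₀, whose edges we call *real*.

Name each virtual edge of a core after the unique edge of B⁺ in the adjacent cycle piece. The definition of a 2-sum gives the following properties.

(3.2) The incidence graph between the cores and the edges of B⁺ is a tree.

(3.3) A set of edges of B⁺ is even if and only if its restriction to each core is even. Equivalently, the cuts of B⁺ are the sums modulo 2 of cuts of cores.

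Consider a sum of nonempty cuts of at least two cores. These cores and the edges of their cuts form a subforest of (3.2), in which each core has degree at least 3. This forest has at least four leaves, and they all belong to the sum. Hence

(3.4) B⁺ is 3-edge-connected, and each of its 3-cuts is a 3-cut of a core.

Root the tree (3.2) at a real edge e\* of maximum size M. Each core B then has a *parent edge* a. Its other edges are its *children*. Every edge other than e\* is a child of exactly one core.

The edges of B can be replaced by internally disjoint paths of H, obtained by going through the other pieces. The path for a real child e has size at least μₑ := mₑ. The path for a dummy child has size at least μₑ := 3, since it meets some real edge further from the root.

In a core, any two edges lie on a cycle. We may therefore choose the path for a through the parent edges of all the cores above B, and so through e\*. Let μₐ ≥ M be its size. If a is a real child of a bundle, then μₐ ≥ mₐ+M ≥ 2mₐ. If a is a real child of a 3-connected core, the cycle chosen in that core has a third edge, so

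(3.5) μₐ ≥ 2mₐ+3.

From now on, the size of a path in a core is the sum of the μₑ on it. Every theta of a core satisfies Σφ(size) ≥ σ, and in case (c) it satisfies Σφ(size+3) ≥ σ. In case (a) every core is a bundle, since a simple 3-connected graph contains a subdivision of K₄.

**Lemma 3.2** Let B be a core with parent edge a, and suppose that min(σ, φ(μₐ)) ≤ tₐ ≤ σ. There are numbers 0 < tₑ ≤ σ, one for each child, with the following properties.

(i) A dummy child has tₑ = σ. A real child has tₑ ≥ min(σ, φ(2mₑ)) if B is a bundle, and tₑ ≥ min(σ, φ(2mₑ+3)) otherwise.

(ii) Every 3-cut C of B has t(C) ≥ σ.

(iii) Let J be any random join of B with Pr[e∈J] ≤ β(1+tₑ) for all edges e of B. Then there is a random set R ⊆ J of children such that B−a−R is connected and (3.1) holds for every real child.

**Proof of Lemma 3.2 for bundles:** Start with tₑ = σ for dummy children and tₑ = min(σ, φ(2mₑ)) for real children.

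Suppose first that this satisfies (ii). Let R consist of all children in J, with one exception: if every child is in J, one of them, chosen uniformly, is left out. There are at least two children, so Pr[e∈R] ≥ Pr[e∈J]/2. The identity (1+φ(2m))(1−1/m) = 1 gives (3.1).

Suppose now that (ii) fails. Then B has three edges a, f, g, the edges f and g are real, and tₐ ≥ φ(μₐ). Since B is a theta,

tₐ + φ(m_f) + φ(m_g) ≥ σ.

Raise t_f and t_g, without exceeding φ(m_f) and φ(m_g), until tₐ+t_f+t_g = σ. Now |J| is odd and has expectation at most β(3+σ) = 1. So |J| = 1, and we may take R = J−a. The identity (1+φ(m))(1−2/m) = 1 gives (3.1). ■

The 3-connected cores are treated in Section 4.

**Proof of Theorem 3.1:** Give e\* the value t = min(σ, φ(M)), and apply Lemma 3.2 to the cores in order of distance from the root. Property (i) and the bounds on μₐ, including (3.5), provide the hypothesis on tₐ at each step. Put qₑ = β(1+tₑ).

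We claim that q(U) ≥ 1 for every odd bond U of B⁺. If |U| = 3, this follows from (3.4) and (ii). It is also clear if some edge of U has tₑ = σ, or if |U| ≥ 5 and σ ≤ 2. We are left with case (a), where U is a bond of B₀, |U| ≥ 5, and tₑ ≥ 1/(mₑ−1) on U. We must show that |U|+t(U) ≥ 3+σ.

*Suppose σ ≤ 4.* Only |U| = 5 needs an argument. Let m₁ ≤ … ≤ m₅ be the sizes of the edges of U. If m₄ = 3, then t(U) ≥ 2 and we are done.

Otherwise we use σ ≤ φ(m₃)+φ(m₄)+φ(m₅), which follows from (1.2). The difference φ(m)−1/(m−1) is 3/2 for m = 3, and at most 2/3 for m ≥ 4. If m₃ ≥ 4, then σ ≤ t(U)+2. If m₃ = 3, the first two edges contribute at least 1 to t(U), so σ ≤ t(U)−1+3/2+4/3 < t(U)+2.

*Suppose σ > 4.* Every theta of B₀ then has two branches of size 3, and these are parallel edges. The simple graph underlying B₀ thus has no theta, so it is an edge or a cycle. It follows that U contains three parallel edges, and deleting two of them leaves B₀ connected and bridgeless.

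The corresponding subgraph of H is β-covered, by minimality. Adding the two deleted paths once to its tours shows that H is β-covered, a contradiction. This proves the claim.

By (1.3), there is a random join J of B⁺ with Pr[e∈J] ≤ qₑ. By (3.3), it induces a join in each core B. Let R_B be given by (iii). Let R be the union of the R_B, together with e\* when e\* ∈ J. Then (3.1) holds for all real edges, including e\*.

It remains to see that R contains no cut U of B⁺. Write U as a sum of cuts U_B of cores, and choose B farthest from the root with U_B nonempty. The children in U_B are not cancelled in the sum. Hence U_B ⊆ R_B ∪ {a}, contrary to (iii).

Contracting the dummy edges gives the required J and R in B₀. So H is β-covered, a contradiction. ■

## 4. Three-Connected Cores

We now prove Lemma 3.2 for a simple 3-connected core B. In this case (b) or (c) holds. We need three facts about its 3-cuts.

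(4.1) Two distinct 3-cuts have a pair of disjoint shores, and they share at most one edge.

Indeed, if they crossed, submodularity would force all four corners to define 3-cuts, which is impossible by parity. Two common edges would give a cut with two edges.

(4.2) A shore of a 3-cut is a single node, or a triangle, or has at least four nodes. In a triangle there is a tripod in which any prescribed leg is empty and the other two are not. In a larger shore there is a tripod with three nonempty legs.

To see this, note that in a shore with at least two nodes, the three edges have distinct ends, by 3-connectivity. If the shore has a further node, apply Menger's theorem from that node to the other shore.

(4.3) Given distinct 3-cuts C and C′, there is a theta each of whose branches contains exactly one edge of C and one edge of C′, possibly the same edge. Its tripods in the two disjoint shores can be prescribed.

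For this, contract the two shores and apply Menger's theorem. If the cuts are disjoint, no two of the other nodes separate the shores. If they share an edge e, no other single node separates the shores in B−e, since deleting a node from B leaves a 2-connected graph.

For each edge of B put

xₑ = 1/(μₑ+1/2) = φ(2μₑ+3).

A *bonus* is a vector b that is zero or has one of the following forms.

- *Type I:* bₑ = Pr[e∈C], for a random 3-cut C.
- *Type II:* bₑ = ¼ Pr[v is an end of e], for a random node v.

Given a bonus, put tₑ = σ for dummy children and

tₑ = min(σ, (1+bₑ)xₑ)

for real children. Property (i) holds. The next two lemmas give (iii) and (ii), and so complete the proof of Lemma 3.2.

**Lemma 4.1** Property (iii) holds for every bonus.

**Proof:** Call a 3-cut D *full* if D ⊆ J. The join J meets D in one or three edges, and every tₑ is at most σ. Hence, for any two edges f and g of D,

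(4.4) Pr[D is full] ≤ (β(3+t(D))−1)/2 ≤ β(t_f+t_g)/2.

We first assign to each 3-cut two of its edges other than a, its *payers*, so that each edge pays for at most three cuts.

Fix a node. The shores not containing it form a nested family, by (4.1). For an edge uv, the members containing u but not v form a chain, and so do those containing v but not u. Call the edge *new* in D if the shore of D is the largest member of one of these chains.

Each edge is new in at most two cuts. An edge of D that is not new also belongs to the cut of the next larger shore. So D has at least two new edges, by (4.1). If a ∉ D, take two new edges as payers. If a ∈ D, take the other two edges; by (4.1), each edge is chosen at most once in this way.

Given J, define a random vector k as follows.

1. Put kₑ = 1/2 on J and kₑ = 0 elsewhere.
2. For each full 3-cut with payers f and g, add 1/2 to one of them, choosing f with probability t_f/(t_f+t_g).
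3. Put kₐ = 0.
4. For a bonus of type I, draw C independently of J. If C∩J contains children, subtract 1/2 from one of them with smallest t. For a bonus of type II, draw v independently of J, and subtract 1/8 from each child in J incident with v.

The vector k is nonnegative. Consider a partition of the nodes into p ≥ 2 classes such that all edges between classes belong to J. After Step 2, the cut of each class has value at least 2. So the edges between classes have total value at least p. Step 3 and a bonus of type I remove at most 1.

For type II, let w ≥ 2 be the value, after Step 2, of the cut of the class containing v. At that point the total is at least p−1+w/2. This cut has at most 2w edges, so Steps 3 and 4 remove at most 1/2+w/4 ≤ w/2. In all cases the final total is at least p−1.

Apply (1.4) after contracting the edges outside J, and let K be the random spanning tree obtained. Let R be the set of children in J−K. Then B−a−R is connected. Indeed, if a ∈ J then a ∉ K, and if a ∉ J then a lies on a cycle disjoint from J.

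Let f be a real child, and write π = Pr[f∈J], b = b_f, t = t_f and m = m_f. By (4.4), Step 2 adds at most 3βt/4 to k_f in expectation.

For type I and a given C containing f, the edge f ∈ J misses the subtraction only if C is full and has another child g with t_g ≤ t. By (4.4), this has probability at most βt. For either type we obtain

Pr[f∈K] ≤ (1−b)π/2 + (3/4+b/2)βt.

Since π ≤ β(1+t), the left-hand side of (3.1) is at most

π(1−(1+b)/m) + (3/2+b)βt/m ≤ β + β(t(m+1/2)−(1+b))/m ≤ β. ■

**Lemma 4.2** Some bonus satisfies (ii).

**Proof:** Call a 3-cut *deficient* if it violates (ii) when b = 0. Only these cuts need attention, and we may assume that one exists. The truncation of t at σ can be ignored, since a cut containing an edge with tₑ = σ satisfies (ii).

A deficient cut C has no dummy child. If it contains a, then tₐ ≥ φ(μₐ) ≥ 2xₐ. In particular x(C) < σ.

For deficient cuts C and C′, let V(C′|C) be the sum, over C′, of tₐ for the edge a, of 2xₑ for a child in C, and of xₑ for any other child. Put

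Δ(C,C′) = (V(C′|C)+V(C|C′))/2 − σ.

Then

(4.5) Δ(C,C′) ≥ (x(C)+x(C′))/2 + x(C∩C′) − σ.

By the minimax theorem, a bonus of type I satisfies (ii) provided that, for every probability distribution y on the deficient cuts,

(4.6) Σ_{C,C′} y_C y_{C′} Δ(C,C′) ≥ 0.

We estimate Δ by means of (4.3), or of (1.2) when C = C′. Call a branch *short* if it has no edge outside C ∪ C′. For a branch containing distinct edges e ∈ C and e′ ∈ C′, write x = xₑ, x′ = x_{e′} and

h = 2xx′/(x+x′) = φ(μₑ+μ_{e′}+3) ≤ (x+x′)/2.

For a branch containing an edge e ∈ C∩C′, note that φ(μₑ+3) ≤ 2xₑ.

In case (c), these two estimates and Σφ(size+3) ≥ σ show that every Δ(C,C′) is nonnegative. So (4.6) holds.

Assume now that σ ≤ 10⁻⁴. Every edge of B has size at least 3, and x, x′ < σ. We get the following upper bounds on φ(size).

| Edges of C ∪ C′ on the branch | Not short | Short |
|---|---|---|
| two distinct edges | h | (1+2σ)h |
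| one common edge | 2x | 2(1+3σ)x |

In particular, Δ(C,C′) ≥ 0 if the theta has no short branch.

*Case 1: there are four pairwise disjoint deficient cuts.* Let v be uniform among the ends of their twelve edges, and use the corresponding bonus of type II. Every edge incident with one of these nodes has bₑ ≥ 1/96.

Any deficient cut C′ is disjoint from one of the four cuts, say C. The theta (4.3) gives

σ ≤ (x(C)+x(C′))/2 + 2σ Σ h,

where the sum is over the short branches. Since x(C) < σ and h ≤ 2x′, it follows that

σ − x(C′) ≤ 8σ Σ x′.

On a short branch, the edge of C′ is adjacent to the edge of C. It therefore gains at least x′/96 from the bonus; if it is a, then already tₐ ≥ 2x′. Since 8σ ≤ 1/96, the cut C′ satisfies (ii).

*Case 2: there are no four pairwise disjoint deficient cuts.* Then some set of at most nine edges meets every deficient cut. Call a 3-cut *small* if one of its shores is a node or a triangle.

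An edge lies in at most four small cuts. Indeed, each of its ends gives at most one shore of each kind, because the nodes of a triangular shore have degree 3. So there are at most 36 small deficient cuts. By (4.2) and (4.3), Δ(C,C′) ≥ 0 for distinct C and C′ unless both are small.

We first show that

(4.7) Δ(C,C) ≥ 0.

By (4.2), there is a theta through C with no short branch, unless B = K₄ and C is the star of a node. Consider this exceptional case.

If a ∈ C, choose a as the only short branch, and use tₐ ≥ φ(μₐ). Otherwise a lies on the triangle. Let e and e′ be the edges of C adjacent to a, with xₑ ≤ x_{e′}. Take the theta whose branches are e, the path formed by e′ and a, and the third edge e″ of C followed by an edge of the triangle. Since μₐ ≥ μ_{e′},

σ ≤ 2(1+3σ)xₑ + (1+2σ)x_{e′} + 2x_{e″} ≤ 2x(C).

This proves (4.7).

Next put κ = 1/36. We claim that, for distinct deficient cuts,

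(4.8) Δ(C,C′) + κΔ(C,C) ≥ 0.

Take a theta as in (4.3). If the cuts share an edge, choose the tripods so that its branch is not short. By (4.2), this is possible unless both disjoint shores are single nodes.

Use (4.5) and replace σ by the sum of φ(size) over the branches. The left-hand side of (4.8) is then bounded below by a sum of three terms, one for each branch. A branch with distinct edges contributes at least

(x+x′)/2 + 2κx − (1+κ)(1+2σ)h.

Now

(x+x′)/2 + 2κx − (1+κ)h = [(x−x′)²/2 + 2κx²]/(x+x′) ≥ κ(x+x′)/4,

because 2(x−x′)² + 8x² − (x+x′)² = (3x−x′)². The contribution is therefore at least

(κ/4−2σ)(x+x′) ≥ κ(x+x′)/8.

A branch with a common edge contributes at least 0 if it is not short, and at least −7σ² if it is. In the latter case, C and C′ are the stars of two adjacent nodes. Their four other edges form a bond, by 3-connectivity. If X is the sum of the xₑ on this bond, then (1.2) gives σ ≤ 2(1+3σ)X ≤ 3X. The other two branches thus contribute at least

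κX/8 ≥ σ/864 ≥ 7σ².

This proves (4.8).

By symmetry, Δ(C,C′) ≥ −κ min(Δ(C,C), Δ(C′,C′)). Hence

y_C y_{C′} Δ(C,C′) ≥ −κ (y_C² Δ(C,C) + y_{C′}² Δ(C′,C′))/2.

Negative terms occur only among the at most 36 small deficient cuts. The left-hand side of (4.6) is therefore at least

(1−35κ) Σ_C y_C² Δ(C,C) ≥ 0. ■

## 5. Consequences for the Related Polyhedra

**Theorem 5.1** Every connected graph satisfies τ(G) ≤ ρ(G) ≤ τ⁺(G). Moreover, ρ(G) = τ(G) if G has no proper subdivision of K₄, or if σ(G) ≤ 10⁻⁴.

**Proof:** If G has no proper theta, use Corollary 2.4. Otherwise σ(G) ≤ 6 and σ⁺(G) ≤ min(3/2, σ(G)). Apply Theorem 2.1, and Theorem 3.1 with σ = σ⁺(G) or σ = σ(G). ■

The condition σ(G) ≤ 10⁻⁴ holds as soon as some theta has three branches of size at least 60002. By the grid theorem [13], this is true of every graph of sufficiently large treewidth. The constant has not been optimized.

**Corollary 5.2** Suppose that 1 ≤ α < 7/6 or 4/3 − 1/90003 ≤ α < 4/3. Then ρ(G) ≤ α if and only if τ(G) ≤ α. For these values of α, all the excluded minors for the property ρ(G) ≤ α are thetas.

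**Proof:** Necessity is Theorem 2.1. A proper subdivision of K₄ contains a theta with sizes at least 3, 6, 6, which forces τ(G) ≥ 7/6. So Theorem 5.1 settles the first range. In the second range, apply Theorem 3.1(b) with σ = 1/(α−1) − 3. ■

**Corollary 5.3** If all extreme points of P₄(G) are integral, the integrality gap of P₄(G) for the graphical traveling salesman problem is exactly τ(G). This applies to every series-parallel graph.

**Proof:** Here P₄(G) = P₃(G), so the gap is ρ(G). By [5, 16], such a graph has no minor obtained from K₄ by subdividing once the three edges at one node. In particular it has no proper subdivision of K₄, and Theorem 5.1 applies. Series-parallel graphs satisfy the hypothesis by [4, Theorem 4.7]. ■

**Corollary 5.4** Let n ≥ 8, and let m₁, m₂, m₃ be integers, as equal as possible, with sum n+1. Then

1 + 1/Σᵢ(mᵢ/(mᵢ−2)) ≤ ρ(Kₙ) ≤ 4/3 − 2/(n+10).

The first inequality is an equality for n ≤ 15 and for n ≥ 180005.

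**Proof:** A theta on at most n nodes has at most n+1 edges, and φ is convex and decreasing. A proper subdivision of K₄ has at least 16 nodes. Apply Theorem 5.1. ■

One case is left open: the graphs that contain a proper subdivision of K₄ and satisfy 10⁻⁴ < σ(G) ≤ 3. For these we have only the upper bounds of Theorems 2.3 and 5.1. We conjecture that ρ(G) = τ(G) for them as well.
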